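# Sharp Alphabet Exponents for Learning the Structure of Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian network of in-degree $d$ over an alphabet of size $k$ has conditional probability tables with $k^{d+1}$ entries. For $d\ge2$, existing guarantees for finding a graph that fits such a network in KL divergence need about that many samples, although the learner never has to report a table. We determine the optimal exponent of $k$ for every $d\ge2$. If a topological order is known, or if the graph has treewidth at most $d$, the exponent is $(6d+2)/7$. For general networks it is $d$. The graph is therefore polynomially cheaper to learn than the distribution, and for $d\ge3$ an unknown order costs a polynomial factor in $k$. The lower bound for general networks uses a reversible linear circuit whose direction stays hidden even though all of its wires are observed.

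## 1. Introduction

Learning a Bayesian network involves choosing a graph and estimating its tables. Often the graph is the object of interest. A standard way to judge it, which needs no faithfulness assumption, is the KL divergence from the data distribution to the closest distribution that factorizes over it (Chow & Liu, 1968; Höffgen, 1993).

This divergence is, up to a constant, a sum of conditional entropies, and the usual analyses estimate each of them. This takes $k^{d+1}$ samples up to logarithms, as does learning the whole distribution. For trees, Bhattacharyya et al. (2021, Section 2.4) asked whether the dependence on the alphabet can be improved, and whether better testers would give better structure learners. For $d\ge2$, to our knowledge, no polynomial saving over $k^{d+1}$ was known.

We find the optimal exponents for $d\ge2$. Our learners recombine observations in ways that preserve the distribution when a candidate graph is correct. For a poor candidate, recombination raises the entropy, and we show that it must then change a marginal on $d+1$ variables. Detecting such a change is cheaper than estimating an entropy. With a known order or bounded treewidth, it suffices to recombine two observations at a time. For general networks, we prove that no bounded number of observations per parent configuration suffices.

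## 2. Related Work

**Score-based Structure Learning:** Höffgen (1993) and Friedman & Yakhini (1996) gave early sample complexity bounds. Minimax entropy estimators (Valiant & Valiant, 2011; Jiao et al., 2015; Wu & Yang, 2016) reduce the alphabet dependence of scoring to $k^{d+1}/\ln k$. Narasimhan & Bilmes (2004) and Chechetka & Guestrin (2007) assemble bounded-treewidth models from approximate separators, which they certify by estimating entropies. We assemble graphs from separators too, with a different certificate. Brustle et al. (2020) study learning the distribution itself.

**Distribution Testing:** Canonne et al. (2018) discovered the exponent $6/7$ in conditional independence testing, and Seyfried et al. (2025) treated conditional mutual information. Applying these testers directly gives no polynomial saving here. Comparing two disjoint parent sets involves alphabets of sizes $k,k^d,k^d$, for which general testing needs $\widetilde\Omega(k^{(4d+1)/3})$ samples (Seyfried et al., 2025, Result 3). For tests based on small marginals or on entropy differences, see Daskalakis & Pan (2017), Canonne & Yang (2024) and Canonne et al. (2026).

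**Techniques We Use:** Sampling from queues, and swapping coordinates between observations that share a conditioning value, appear in Seyfried et al. (2025). Hieu & Ledent (2026) also pool disjoint same-class pairs across classes. Our weights are a form of the flattening of Diakonikolas & Kane (2016). Our first lower bound extends the cubic moment matching of Canonne et al. (2018). The second combines moment matching on geometric scales (Raskhodnikova et al., 2009), Feistel networks (Luby & Rackoff, 1988) and transcript counting (Patarin, 2008).

## 3. Preliminaries

### 3.1. Definitions and Notations

Let $P$ be the law of $(X_1,\dots,X_n)\in[k]^n$. Throughout, $k\ge2$ and $n>d\ge2$. For a directed acyclic graph (DAG) $G$, let $P_G(x)=\prod_vP(x_v\mid x_{\mathrm{pa}(v)})$, with uniform conditionals at null configurations. We call $P$ *Markov* to $G$ if $P=P_G$.

**Definition 3.1 (Structural Loss).** The score of $G$ is $\mathrm{Sc}_P(G)=\sum_vH(X_v\mid X_{\mathrm{pa}(v)})$. Its loss is
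$$
\mathrm L_P(G)=\mathrm{KL}(P\|P_G)=\mathrm{Sc}_P(G)-H(P)=\sum_vI\big(X_v;X_{\mathrm{pred}(v)\setminus\mathrm{pa}(v)}\mid X_{\mathrm{pa}(v)}\big),\tag{1}
$$
where $\mathrm{pred}(v)$ is the set of predecessors of $v$ in any fixed topological order.

We consider three classes of graphs.

- $\mathcal G^{\rm all}$ contains all DAGs of in-degree at most $d$.
- $\mathcal G^{\rm ord}\subset\mathcal G^{\rm all}$ contains those with topological order $1,\dots,n$.
- $\mathcal G^{\rm tw}\subset\mathcal G^{\rm all}$ contains those in which every parent set is a clique. Their skeletons are the chordal graphs of treewidth at most $d$.

**Definition 3.2 (Sample Complexity).** $N^\star(\mathcal G,\varepsilon)$ is the least number of i.i.d. samples with which some learner outputs $G\in\mathcal G$ satisfying $\mathrm L_P(G)\le\varepsilon$ with probability at least $2/3$, for every $P$ that is Markov to a member of $\mathcal G$. For fixed $d$, the *alphabet exponent* is
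$$
\alpha(\mathcal G)=\sup_{n,\varepsilon}\ \limsup_{k\to\infty}\frac{\ln N^\star(\mathcal G,\varepsilon)}{\ln k}.
$$

**Remark 3.3.** Each class can represent every law on $d+1$ variables. Learning $P$ itself to small constant accuracy therefore takes $\Omega(k^{d+1})$ samples.

**Notations:** $G^\star$ denotes a graph in the class to which $P$ is Markov. A *family* is a node together with its parents. The letters $c,C$ denote positive absolute constants. Symbols introduced in an appendix are local to it.

### 3.2. Contributions

(i) We prove $\alpha(\mathcal G^{\rm ord})=\alpha(\mathcal G^{\rm tw})=(6d+2)/7$.

(ii) We give a learner for $\mathcal G^{\rm all}$ with alphabet dependence $\widetilde O(k^d)$.

(iii) We prove that this exponent is optimal, so that $\alpha(\mathcal G^{\rm all})=d$.

*Table 1. Dependence on $k$ for fixed $n$, $d$ and small $\varepsilon$.*

| Reference | Class | Upper bound | Lower bound |
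|---|---|---|---|
| Minimax entropy estimation | all three | $O(k^{d+1}/\ln k)$ | |
| Theorems 4.1, 4.2 | $\mathcal G^{\rm ord},\mathcal G^{\rm tw}$ | $\widetilde O(k^{(6d+2)/7})$ | $\Omega(k^{(6d+2)/7})$ for $n\ge d+2$ |
| Theorems 4.3, 4.4 | $\mathcal G^{\rm all}$ | $\widetilde O(k^d)$ | $k^{d-\gamma}$ for $n\ge n_0(d,\gamma)$ |

## 4. Main Results

### 4.1. Known Order or Bounded Treewidth

Let $(A,S,B)$ partition the nodes, with $|S|\le d$. We test whether $X_A\perp X_B\mid X_S$ as follows.

A *batch* consists of $\mathrm{Poisson}(N)$ observations. We group them into *classes* by their value on $S$, and split each class into consecutive disjoint pairs, dropping a leftover observation. A pair $(x,x')$ yields the real point $x$ and the swapped point $\tilde x=(x_A,x_S,x'_B)$. For a node set $F$ with $|F|\le d+1$ and $a\in[k]^F$, we sum over the pairs of all classes:
$$
Z_a=\sum\big(\mathbf 1\{x_F=a\}-\mathbf 1\{\tilde x_F=a\}\big),\qquad Y_a=\sum\big(\mathbf 1\{x_F=a\}+\mathbf 1\{\tilde x_F=a\}\big).
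$$
From three independent batches we form the *swap statistic*
$$
T_F=\sum_a\frac{Z_a^{(1)}Z_a^{(2)}}{1+Y_a^{(3)}}.\tag{2}
$$
The test rejects when some $T_F$ is large.

**Theorem 4.1 (cf. Appendix A).** Let $\mathcal G$ be $\mathcal G^{\rm ord}$ or $\mathcal G^{\rm tw}$, let $P$ be Markov to a member of $\mathcal G$, and let $\varepsilon,\delta\in(0,1)$. A graph $G\in\mathcal G$ with $\mathrm L_P(G)\le\varepsilon$ can be found with probability at least $1-\delta$ from
$$
k^{(6d+2)/7}\cdot\mathrm{poly}(n,\ln k,1/\varepsilon)\cdot\ln(2/\delta)
$$
samples. The polynomial does not depend on $d$.

**Theorem 4.2 (cf. Appendix B).** If $k^d\ge C$, $n\ge d+2$ and $\varepsilon\le c/d^2$, then $N^\star(\mathcal G,\varepsilon)\ge c\,k^{(6d+2)/7}$ for each of the three classes.

**Example 4.1 (Binary Networks).** Take $k=2$, $d+2\le n\le\mathrm{poly}(d)$ and $\varepsilon=c/d^2$. With a known order, the sample complexity is $2^{6d/7}$ up to factors polynomial in $d$. The learner succeeds after seeing an exponentially small fraction of the $2^d$ rows of a table.

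### 4.2. General Networks

For a general candidate $G$, we simulate $P_G$ node by node. Each coordinate is copied from an unused observation with the required parent configuration. We then compare the small marginals of the real and simulated data.

**Theorem 4.3 (cf. Appendix C).** Let $P$ be Markov to a member of $\mathcal G^{\rm all}$, and let $\varepsilon,\delta\in(0,1)$. A graph $G\in\mathcal G^{\rm all}$ with $\mathrm L_P(G)\le\varepsilon$ can be found with probability at least $1-\delta$ from
$$
O\!\left(\frac{k^dn^3}{\varepsilon^2}\,\ln^2\!\Big(\frac{nk^{d+1}}{\varepsilon}\Big)\Big[nd\ln(nk)+\ln\frac1\delta\Big]\right)
$$
samples.

This learner needs to see nearly all of the probability mass of each parent set. In view of Theorem 4.1, one might expect that requirement to be avoidable. Our main result shows that the exponent cannot be lowered.

**Theorem 4.4 (cf. Appendix D).** For every $d\ge2$ and $\gamma\in(0,1)$ there is $n_0$ such that, for every $n\ge n_0$ and all sufficiently large $k$,
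$$
N^\star(\mathcal G^{\rm all},\ln k)>k^{d-\gamma}.
$$

In the hard instance, $d$ root variables select one of nearly $k^d$ reversible circuits. Either all circuits run forward or all run backward. The input end has lower entropy than the output end appears to have on small sets of wires, and a good graph has to reflect which end that is. We arrange that a bounded number of evaluations of each circuit reveals almost nothing about the direction.

**Example 4.2 (Three Parents).** For $d=3$, the exponent is $4$ for learning the distribution, $3$ for learning a graph, and $20/7$ for learning a graph given the order.

## 5. Conclusion

We determined the alphabet exponent of structure learning for every in-degree $d\ge2$, with and without a known order, and for bounded treewidth. We have not optimized the dependence on $n$ and $\varepsilon$. Our learners for $\mathcal G^{\rm tw}$ and $\mathcal G^{\rm all}$ enumerate graphs, so their running time is at least exponential in $n$. For $\mathcal G^{\rm all}$ with $d\ge3$, the exponent $d$ is a supremum over $n$, and we do not determine the exponent at each fixed $n$.

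## A. Concentration of the Swap Statistic

Put $K=k^d$, $D=k^{d+1}$ and $R=k^{(6d+2)/7}$. Then $R^{7/2}=K^2D$ and $\sqrt K\le R\le K$.

Let $p_s=P(X_S=s)$ and $I_s=I(X_A;X_B\mid X_S=s)$. Let $m_s$ be the number of pairs of class $s$ in a batch. For a given $F$, write $\nu=\mathbb EZ$ and $\lambda=\mathbb EY$, so that $\sum_a\lambda_a\le N$. The standard facts (E1)–(E5) are listed in Appendix E.

**Lemma A.1.** We have $\frac16Np_s\min(1,Np_s)\le\mathbb Em_s\le\frac12Np_s$. Moreover, $\mathrm{Cov}(Z)\preceq6\,\mathrm{diag}(\lambda)$ and $\mathrm{Var}(Y_a)\le6\lambda_a$.

*Proof.* The classes are independent, and $m_s=\lfloor\xi/2\rfloor$ with $\xi\sim\mathrm{Poisson}(t)$, where $t=Np_s$. Since $\frac\xi3\mathbf 1\{\xi\ge2\}\le m_s\le\frac\xi2$, we have $t(1-e^{-t})/3\le\mathbb Em_s\le t/2$. This gives the first claim.

By (E4), $\mathrm{Var}(m_s)\le t\Pr(\xi\text{ is odd})\le3\mathbb Em_s$. Hence the sum of a function $g$ over the pairs of class $s$ has variance
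$$
\mathbb Em_s\,\mathrm{Var}(g)+\mathrm{Var}(m_s)(\mathbb Eg)^2\le3\,\mathbb Em_s\,\mathbb Eg^2.
$$
Take $g=f(x_F)\pm f(\tilde x_F)$ and sum over $s$. Both $\langle f,Z\rangle$ and $\langle f,Y\rangle$ then have variance at most $6\sum_a\lambda_af(a)^2$. ∎

**Lemma A.2.** Let $C_1=10^5$. If $\nu=0$, then $\Pr(T_F\ge C_1\sqrt N)\le0.05$. If $\|\nu\|_1^2\ge2C_1\sqrt N(D+100N)$, then $\Pr(T_F<C_1\sqrt N)\le0.05$.

*Proof.* Let $w_a=1/(1+Y_a^{(3)})$. If $\lambda_a>1$, Chebyshev's inequality gives
$$
\mathbb E[w_a^2\lambda_a^2]\le4+\lambda_a^2\Pr(Y_a\le\lambda_a/2)\le28\lambda_a.
$$
The same bound is immediate if $\lambda_a\le1$. By Markov's inequality, with probability at least $0.98$,
$$
\sum_aw_a^2\lambda_a^2\le2800N,\qquad\sum_aw_a^{-1}\le D+100N.
$$
Condition on such weights. The mean of $T_F$ is $e=\sum_aw_a\nu_a^2$, and Cauchy–Schwarz gives $e\ge\|\nu\|_1^2/(D+100N)$. With $W=\mathrm{diag}(w)$ and $\Sigma=\mathrm{Cov}(Z)$, the variance of $T_F$ is
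$$
\mathrm{tr}(W\Sigma W\Sigma)+2\nu^\top W\Sigma W\nu\le36\sum_aw_a^2\lambda_a^2+12e\max_aw_a\lambda_a\le100800N+640e\sqrt N.
$$
In the two cases we have $e=0$ and $e\ge2C_1\sqrt N$ respectively. Chebyshev's inequality bounds the conditional error probability by $0.02$ in both. ∎

**Lemma A.3.** Suppose that $P$ is Markov to a DAG $G^\star$ on at most $n$ nodes, of in-degree at most $d$. Then for some family $F$ of $G^\star$,
$$
\|\nu\|_1\ge\frac{\sum_s\mathbb Em_s\,I_s-1}{n\ln(knN)}.
$$

*Proof.* Let $\theta=1/(nN)$ and $\varphi_v=\ln[(1-\theta)P(x_v\mid x_{\mathrm{pa}(v)})+\theta/k]$, with parents taken in $G^\star$. Then $|\varphi_v|\le\ln(knN)$. The function $Q=\exp(\sum_v\varphi_v)$ is a positive distribution with $\mathrm{KL}(P\|Q)\le2n\theta=2/N$.

Let $P_s,Q_s$ be the conditional laws given $X_S=s$, and let $\tilde P_s$ be the law of a swapped point of class $s$. Since $H(\tilde P_s)-H(P_s)=I_s$,
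$$
\mathbb E_{P_s}\ln Q-\mathbb E_{\tilde P_s}\ln Q=I_s-\mathrm{KL}(P_s\|Q_s)+\mathrm{KL}(\tilde P_s\|Q_s)\ge I_s-\mathrm{KL}(P_s\|Q_s).
$$
Multiply by $\mathbb Em_s\le Np_s/2$ and sum over $s$. The subtracted terms total at most $\frac N2\mathrm{KL}(P\|Q)\le1$. The left side becomes $\sum_v\langle\nu^{(v)},\varphi_v\rangle$, where $\nu^{(v)}$ is the vector $\nu$ for the family of $v$. Hölder's inequality finishes the proof. ∎

**Proposition A.4.** Let $P$ be as in Lemma A.3 and let $\eta\in(0,1)$. One can distinguish $I(X_A;X_B\mid X_S)=0$ from $I(X_A;X_B\mid X_S)\ge\eta$, with error probability at most $\delta$, using $R\cdot\mathrm{poly}(n,\ln k,1/\eta)\ln(2/\delta)$ samples.

*Proof.* Let $\rho=48n^2\ln k\,\ln(knN)/\eta^2$. We can choose $N=R\cdot\mathrm{poly}(n,\ln k,1/\eta)$ so that $N\ge(202C_1)^2\rho^4R$.

Under conditional independence, $\nu=0$ for every $F$.

Suppose instead that $\sum_sp_sI_s\ge\eta$. Since $I_s\le n\ln k$, the classes with $p_s<\eta/(2Kn\ln k)$ contribute at most $\eta/2$ to this sum. Lemma A.1 and $R\le\min(N,K)$ give
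$$
\sum_s\mathbb Em_sI_s\ge\frac{NR\eta^2}{24Kn\ln k}\ge2.
$$
By Lemma A.3, some $F$ has $\|\nu\|_1\ge NR/(K\rho)$. As $D+100N\le101DN/R$,
$$
\frac{\|\nu\|_1^2}{D+100N}\ge\frac{NR^3}{101\rho^2K^2D}=\frac N{101\rho^2\sqrt R}\ge2C_1\sqrt N.
$$
Thus Lemma A.2 applies in both cases. Capping each batch at $100N$ observations adds at most $0.03$ to the error probability. For each $F$, take the majority of $O(\ln(2^n/\delta))$ independent comparisons of $T_F$ with $C_1\sqrt N$. Reject if any $F$ rejects. ∎

**Proof of Theorem 4.1.** Set $\eta=\varepsilon/n$. We run at most $n3^n$ tests on the same data, each with error probability $\delta/(n3^n)$. Assume that none errs.

*Known order.* For each $v$, the law of $(X_1,\dots,X_v)$ is Markov to the restriction of $G^\star$. For each $S\subseteq[v-1]$ with $|S|\le d$, test the partition $(\{v\},S,[v-1]\setminus S)$. The true parent set is accepted. Choose any accepted set as $\mathrm{pa}(v)$. By (1), the loss is at most $n\eta$.

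*Bounded treewidth.* For $G\in\mathcal G^{\rm tw}$ and a node $v$, let $S=\mathrm{pa}(v)$. Let $A$ be the component of $v$ in the skeleton with $S$ removed, and let $B$ contain the remaining nodes. Output any $G$ whose $n$ partitions are all accepted.

The graph $G^\star$ qualifies. Each of its families is a clique, and so lies in $A\cup S$ or in $B\cup S$. The factorization of $P$ then gives $X_A\perp X_B\mid X_S$.

For any $G\in\mathcal G^{\rm tw}$, consider a shortest path within $A$ from $v$ to another node. It has no collider, since parents are adjacent. Its first edge points away from $v$, so the path is directed. Hence $\mathrm{pred}(v)\setminus S\subseteq B$, and the $v$-th term of (1) is at most $I(X_A;X_B\mid X_S)$. The output therefore has loss at most $n\eta$. ∎

## B. Lower Bound for Known Order and Bounded Treewidth

We parametrize a law on two bits by
$$
p(a,b)=\tfrac14\big[1+\alpha(-1)^a+\beta(-1)^b+\gamma(-1)^{a+b}\big].
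$$
The bits are independent exactly when $\gamma=\alpha\beta$.

**Lemma B.1.** There are finitely supported priors $\pi_0,\pi_1$ on positive laws $p$ such that:

(i) $\pi_0$ is supported on product laws, and $\pi_1$ is not;

(ii) their moments in $(\alpha,\beta,\gamma)$ agree up to total degree three;

(iii) $\beta$ has the same distribution under both.

*Proof.* Let $\nu$ be the law of $(\alpha,\beta,\gamma)=(t,t,\frac18)$, where $t=-\frac12,0,\frac12$ with probabilities $\frac14,\frac12,\frac14$. Then $\gamma-\alpha\beta=\pm\frac18$, and this variable is orthogonal to each of $1,\alpha,\beta,\gamma$. Consequently, for $i+j+l\le3$, the moment $\mathbb E_\nu\alpha^i\beta^j\gamma^l$ depends only on $(i+l,j+l)$.

Consider the product laws with $(\alpha,\beta)\in\{-\frac12,0,\frac14,\frac12\}^2$. Vandermonde matrices are invertible, so a signed measure on this grid can have any prescribed moments of $\alpha^i\beta^j$ for $0\le i,j\le3$. Hence some signed measure $\zeta=\zeta_+-\zeta_-$ on these laws matches $\nu$ up to degree three. The $\beta$-marginals of $\zeta$ and $\nu$ lie on four points and share their moments of orders $0$ to $3$, so they coincide. Take $\pi_0\propto\zeta_+$ and $\pi_1\propto\nu+\zeta_-$. ∎

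**Construction.** Let $k'=\lfloor k/2\rfloor$. We use the nodes
$$
U_1,\dots,U_{d-1},\qquad Y=(U_d,B),\qquad Z=(U_d,B'),\qquad X=(J,\tilde A),
$$
in this order. Here $U_1,\dots,U_{d-1}$ take $k$ values, $U_d$ and $J$ take $k'$ values, and $\tilde A,B,B'$ are bits. Values are numbered from zero. Any further nodes are constant.

A *class* is one of the $K=k^{d-1}k'$ values of $U=(U_1,\dots,U_d)$. Let $N=\lfloor ck^{(6d+2)/7}\rfloor$, $M=100N$ and $\lambda=M/K$. For small $c$ we have $\lambda\le1/4$. Under hypothesis $\mathsf Y$, the law $P$ is the normalization of the following random measure.

- *Fixed classes.* These have $U_d=0$ and $(U_1,\dots,U_{d-1})\in\{0,1\}^{d-1}$ with at most two ones. They have total mass $1$, and $J=0$ on them. A configuration of the bits $U_1,\dots,U_{d-1},B,B',\tilde A$ has mass proportional to $e^t$. Here $t$ counts the pairs of bits that both equal one, omitting the pairs $\{\tilde A,B\}$ and $\{\tilde A,B'\}$.
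- *Heavy classes.* Each other class is independently heavy with probability $\lambda$, and then has mass $1/M$. The law of $J$ is drawn from $\mathrm{Dirichlet}(1/k',\dots,1/k')$. The three bits are uniform and independent of each other and of $J$.
- *Light classes.* Each remaining class $u$ has mass $1/K$. With probability $\frac12$, the law of two bits $(A,B)$ is drawn from $\pi_1$, and $B'$ is $B$ flipped with probability $\frac14$. Otherwise, the law of $(A,B')$ is drawn from $\pi_0$, and $B$ is $B'$ flipped with probability $\frac14$. The index $J$ is independent and uniform. Finally $\tilde A=A\oplus s_{u,J}$, where the $s_{u,J}$ are independent fair bits fixed with the instance.

Hypothesis $\mathsf Z$ exchanges $\pi_0$ and $\pi_1$. Under $\mathsf Y$ we have $X\perp Z\mid(U_1,\dots,U_{d-1},Y)$, and symmetrically under $\mathsf Z$. Taking the complete DAG on the first $d+1$ nodes shows that $P$ is always Markov to a graph in $\mathcal G^{\rm ord}\cap\mathcal G^{\rm tw}$.

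**Lemma B.2.** Under $\mathsf Y$, with probability at least $0.98$, every pair of the $d+2$ nodes other than $\{X,Z\}$ has conditional mutual information $\Omega(1/d^2)$ given the other nodes. The same holds under $\mathsf Z$ with the exception $\{X,Y\}$.

*Proof.* The heavy classes have expected total mass at most one. So the total mass is at most $102$ with probability at least $0.99$. For large $K$, with probability at least $0.99$, a constant fraction of the classes are light and received a non-product law. Under $\mathsf Y$, these classes have $I(A;B\mid B')=\Omega(1)$, because conditioning on $B'$ preserves the odds ratio of $(A,B)$. This handles $\{X,Y\}$.

For any other pair except $\{X,Z\}$, let $E$ consist of the four fixed configurations in which all bits outside the pair vanish. Their masses are proportional to $(1,1,1,e)$. There are at most $8d^2$ fixed configurations and $t\le10$, so $P(E)=\Omega(1/d^2)$.

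If $Q$ makes the pair conditionally independent, then $Q(\cdot\mid E)$ is a product law. Hence
$$
\mathrm{KL}(P\|Q)\ge P(E)\,\mathrm{KL}\big(P(\cdot\mid E)\,\|\,Q(\cdot\mid E)\big)=\Omega(1/d^2).
$$
The conditional mutual information is the minimum of the left side over such $Q$. The argument for $\mathsf Z$ is symmetric. ∎

**Lemma B.3.** Observe a Poisson process whose intensity is $M$ times the random measure. For small $c$, its laws under $\mathsf Y$ and $\mathsf Z$ are within total variation $0.1$.

*Proof.* The classes are independent, and the fixed classes have the same law under both hypotheses. For any other class we observe a list of values $(J,\tilde A,B,B')$. Its law is $\lambda Q+(1-\lambda)L_{\mathsf Y}$ or $\lambda Q+(1-\lambda)L_{\mathsf Z}$, where $Q$ is the heavy law. The length of the list is $\mathrm{Poisson}(1)$ under $Q$ and $\mathrm{Poisson}(\lambda)$ under the light laws.

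By Lemma B.1(ii), $L_{\mathsf Y}$ and $L_{\mathsf Z}$ agree on lists of length at most three. They also agree on lists with distinct values of $J$. In that case the masks make the bits $\tilde A$ independent and uniform, and Lemma B.1(iii) applies.

Fix a sequence of $i\ge4$ values of $J$ with a repetition. Its probability under the Dirichlet prior is at least $(k')^{-(i-1)}/i!$. So every list with this sequence has
$$
Q\ge e^{-1}8^{-i}(k')^{-(i-1)}/(i!)^2.
$$
Summing over the bits of these lists gives $\sum(L_{\mathsf Y}-L_{\mathsf Z})^2\le2\lambda^{2i}(k')^{-2i}/(i!)^2$. There are at most $i^2(k')^{i-1}$ such sequences. By (E5), the squared Hellinger distance for one class is at most
$$
\sum\frac{(L_{\mathsf Y}-L_{\mathsf Z})^2}{2\lambda Q}\le\frac e{\lambda(k')^2}\sum_{i\ge4}i^2(8\lambda^2)^i=O\!\left(\frac{\lambda^7}{k^2}\right).
$$
The sum over classes is $O(M^7/(K^6k^2))=O(c^7)$. Now apply (E5) again. ∎

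**Proof of Theorem 4.2.** Given $G\in\mathcal G^{\rm all}$, let $v$ be the last of the $d+2$ nodes in a topological order. Let $v'$ be one of the other $d+1$ nodes that is not a parent of $v$. Make both choices by a fixed rule. By (1) and the chain rule, $\mathrm L_P(G)$ is at least the conditional mutual information of $v$ and $v'$ given the other nodes.

On the event of Lemma B.2, a graph of loss at most $c/d^2$ thus identifies the hypothesis. The Poisson process supplies $N$ i.i.d. samples from $P$ with probability at least $0.98$. A successful learner would therefore identify each hypothesis with probability above $0.6$. This contradicts Lemma B.3. ∎

## C. Upper Bound for General Networks

Set
$$
\Lambda=3nd\ln(nk)+\ln\frac{10}\delta,\qquad\tau=\frac{c\,\varepsilon}{n\ln(nk^{d+1}/\varepsilon)},\qquad N=\Big\lceil\frac{C\Lambda k^d}{\tau^2}\Big\rceil.
$$

**Construction.** Draw a pilot sample and a reference sample, each of size $N$. For each node, also draw a pool of $12N$ observations. The total $(12n+2)N$ is the number claimed in Theorem 4.3.

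A configuration of at most $d$ nodes is *frequent* if it occurs at least $6\Lambda$ times in the pilot. Given $G$, *censoring* replaces a point by a symbol $\bot$ if one of its parent configurations is not frequent. For every $G\in\mathcal G^{\rm all}$, do the following, reusing the same data.

1. Sort the pool of each node $v$ into queues by the value of $X_{\mathrm{pa}(v)}$, keeping the order of arrival.
2. Generate $N$ points, assigning coordinates in topological order. If the current parent configuration is not frequent, the point is $\bot$. Otherwise copy $X_v$ from the next unused entry of the matching queue. Discard $G$ if a queue runs out.
3. For each set $F$ of $d+1$ nodes, project the generated points and the censored reference points to $[k]^F\cup\{\bot\}$. Apply (E1) with distance $\tau$ and error probability $e^{-\Lambda}$. Discard $G$ if a test rejects.

Output any remaining graph. Step 3 has enough samples because $2(d+1)/3\le d$.

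**Lemma C.1.** With probability at least $1-\delta$, the graph $G^\star$ remains, and for every remaining $G$ the marginals of $P$ and $P_G$ on any $d+1$ nodes are within total variation $2\tau$.

*Proof.* Each of the union bounds below involves at most $(nk)^{3nd}$ events of probability at most $e^{-\Lambda}$.

By (E2), we may assume that frequent configurations have probability above $\Lambda/N$, and that the others have probability below $12\Lambda/N$. Then $P$ is censored with probability at most $12nk^d\Lambda/N\le\tau$.

Condition on the pilot, and extend the pools to infinite i.i.d. sequences. The queues then supply independent draws from the conditional laws of $P$. The generated points are therefore i.i.d. censored draws from $P_G$. Assume that no test errs in this idealized run. The actual run agrees with it unless a queue runs out.

For $G^\star$, the two censored laws coincide. A frequent configuration of probability $p$ is requested at most $\mathrm{Bin}(N,p)$ times, and its queue has $\mathrm{Bin}(12N,p)$ entries. By (E2), we may assume that $6Np$ separates these two counts for every queue. Thus $G^\star$ remains.

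If $G$ remains, the censored marginals are within $\tau$. For any event $E$ depending on $d+1$ nodes, this gives $P(E)\le P_G(E)+\tau+P(\text{censored})\le P_G(E)+2\tau$. ∎

**Proof of Theorem 4.3.** Let $G$ be the output and let $Q=P_G$. By Lemma C.1 and (E3), the entropies of $P$ and $Q$ on any set of at most $d+1$ nodes differ by at most $\varepsilon/(4n)$, provided $c$ is small. Hence the two scores of any graph in $\mathcal G^{\rm all}$ differ by at most $\varepsilon/2$. Since $Q$ is Markov to $G$,
$$
\mathrm{Sc}_P(G)-\tfrac\varepsilon2\le\mathrm{Sc}_Q(G)=H(Q)\le\mathrm{Sc}_Q(G^\star)\le\mathrm{Sc}_P(G^\star)+\tfrac\varepsilon2=H(P)+\tfrac\varepsilon2.\qquad∎
$$

## D. Lower Bound for General Networks

Fix $d$ and $\gamma$. Define the constants
$$
\theta=\frac\gamma{2(d+3)},\quad j=\Big\lfloor\frac{2d}\gamma\Big\rfloor+1,\quad r=3j+3,\quad T=2d+4,\quad J_0=(d+1)r+1.
$$
Choose an integer $m>\max\{2rd/\theta,\ 3(d+2)J_0\}$, and put $W=rm$.

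Let $q$ be the largest power of two with $q^r\le k^\theta$, and let $\kappa=\lfloor k/q^r\rfloor$. We work over the field $\mathbb F=\mathbb F_q$, which has characteristic two. A vector $y\in\mathbb F^W$ consists of $m$ blocks $y[i]\in\mathbb F^r$. Asymptotic notation refers to $k\to\infty$, with $n$ and the constants above fixed.

### D.1. Sources with Hidden Entropy

**Lemma D.1.** There are laws $\pi_0,\pi_1$ on subspaces $V=\bigoplus_{i=1}^mV_i$, with $V_i\subseteq\mathbb F^r$, such that:

(i) if we draw $V\sim\pi_a$ and then $j$ independent uniform vectors from $V$, the law of these vectors does not depend on $a$;

(ii) under $\pi_a$, the *excess* $\mathrm{codim}\,V-am$ is nonnegative. It is nonzero with probability $O(1/q)$, and at least $m$ with probability $O(q^{-m/2})$.

*Proof.* For $0\le l\le j+1$, let $w_l=\prod_{l'\ne l}|q^l-q^{l'}|^{-1}$, where $l'$ has the same range. A divided difference of order $j+1$ annihilates polynomials of degree at most $j$. So for every such polynomial $f$,
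$$
\sum_{l\text{ even}}w_lf(q^l)=\sum_{l\text{ odd}}w_lf(q^l).\tag{3}
$$
Under $\pi_a$, the blocks are independent. Each $V_i$ has codimension $l\equiv a\pmod2$ with probability proportional to $w_l$, and is uniform given $l$. By (3) with $f=1$, the two normalizing constants agree.

Given $l$, a fixed $j$-tuple in $\mathbb F^r$ of rank $s$ is drawn with probability
$$
q^{-j(r-l)}\prod_{i<s}\frac{q^{r-l}-q^i}{q^r-q^i}.
$$
Since $s\le j$, this is a polynomial in $q^l$ of degree at most $j$. Thus (3) proves (i).

Each factor $|q^l-q^{l'}|$ is within a factor of two of $q^{\max(l,l')}$. Therefore codimension $l$ has probability $O(q^{-l(l-1)/2})=O(q^{-(l-a)/2})$. The excess of each block is even, and there are $O(1)$ patterns of codimensions. This proves (ii). ∎

### D.2. Circuits with Hidden Direction

Let $V,V'\subseteq\mathbb F^W$ be subspaces with $b:=\mathrm{codim}\,V'\le\mathrm{codim}\,V$. We define a random *forward circuit*. First choose $b\times W$ matrices $\mu_0,\dots,\mu_{T+1}$ as follows.

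- $\mu_0=\mu_{T+1}=0$.
- $\mu_1$ has rank $b$ and vanishes on $V$, and $\mu_T$ has kernel $V'$.
- $\mu_2,\dots,\mu_{T-1}$ are independent and uniform among matrices of rank $b$.

Then draw $W\times W$ matrices $M_1,\dots,M_T$ independently and uniformly subject to
$$
\mu_tM_t=\mu_{t-1}+\mu_{t+1}.\tag{4}
$$
A *trajectory* starts with independent uniform vectors $y_0\in V$ and $y_1\in\mathbb F^W$, and obeys
$$
y_{t-1}+y_{t+1}=M_ty_t\qquad(1\le t\le T).\tag{5}
$$
By (4) and (5), the vector $\mu_ty_{t+1}+\mu_{t+1}y_t$ does not depend on $t$. It vanishes at $t=0$, so $y_{T+1}\in V'$.

When $\mathrm{codim}\,V\le\mathrm{codim}\,V'$, the *backward circuit* is the mirror image. It is obtained by exchanging $V$ with $V'$ and $t$ with $T+1-t$.

Fix a partition of the $W$ coordinates into at most $p$ groups. Arrange $J\le W$ independent trajectories of one circuit as the columns of matrices $Y_0,\dots,Y_{T+1}$. Let $E_t$ be the span of the vectors obtained from a column of $Y_t$ by zeroing all coordinates outside one group. Then $\mathrm{col}(Y_t)\subseteq E_t$ and $e_t:=\dim E_t\le Jp$. The *view* consists of all the $Y_t$ and all the restrictions $M_t|_{E_t}$.

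The *ideal view* is defined in the same way from differently generated matrices:

- the columns of $Y_0$ and $Y_{T+1}$ are independent and uniform in $V$ and $V'$ respectively;
- independently, $Y_1,\dots,Y_T$ are i.i.d. uniform among matrices of rank $J$;
- given these, the $M_t$ are independent and uniform subject to $M_tY_t=Y_{t-1}+Y_{t+1}$.

This description has no preferred direction.

**Lemma D.2.** The view of a forward or backward circuit is within total variation $(2T+2)q^{3Jp+b-W}$ of the ideal view. Here $b$ is the smaller of the two codimensions.

*Proof.* By symmetry, we treat a forward circuit. Call a view *regular* if:

(a) $Y_1$ has rank $J$, and $Y_{t+1}z\notin E_{t-1}$ for all $z\ne0$ and $1\le t<T$;

(b) for $t=2,3$, no $v\in E_t\setminus\mathrm{col}(Y_t)$ satisfies $M_tv\in E_{t-1}+E_{t+1}$.

Condition (a) implies that $Y_1,\dots,Y_T$ all have rank $J$.

*Step 1: most views are regular.* Condition on the matrices $\mu_t$. The matrix $Y_1$ is rank deficient with probability at most $q^{J-W}$. Suppose $Y_0,\dots,Y_t$ are given, with $Y_t$ of rank $J$. For $z\ne0$, the vector $Y_{t+1}z$ is then uniform on a coset of $\ker\mu_t$. So (a) first fails at a given $t$ with probability at most $q^{J+Jp+b-W}$.

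Now condition on all the $Y_t$ as well. For $v\notin\mathrm{col}(Y_t)$, the vector $M_tv$ is still uniform on a coset of $\ker\mu_t$. A union bound over $v\in E_t$ shows that (b) fails at a given $t$ with probability at most $q^{3Jp+b-W}$. In total, the view is irregular with probability at most $(T+2)q^{3Jp+b-W}$.

*Step 2: a dimension bound.* For a regular view, consider the space
$$
\mathcal K=\Big\{(v_1,\dots,v_T)\in\prod_{t=1}^TE_t:\ v_{t-1}+v_{t+1}=M_tv_t\text{ for }2\le t<T\Big\}.
$$
By (b), any element has $v_2=Y_2z$ and $v_3=Y_3z'$ for some $z,z'$. Then $v_1=Y_1z+Y_3(z+z')$, so (a) forces $z=z'$. The recursion determines all the other $v_t$. Hence $\dim\mathcal K\le J$.

*Step 3: counting.* Fix a regular view that the circuit can produce. Its probability under the ideal law is at least
$$
|V|^{-J}|V'|^{-J}q^{-WJT}\prod_{t=1}^Tq^{-W(e_t-J)}=|V|^{-J}|V'|^{-J}\prod_{t=1}^Tq^{-We_t}.\tag{6}
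$$
Given the matrices $\mu_t$, its probability under the circuit is
$$
|V|^{-J}q^{-WJ}\prod_{t=1}^Tq^{-(W-b)e_t}\tag{7}
$$
if (4) holds on $E_t$ for every $t$, and zero otherwise.

Suppose first that $\mu_2,\dots,\mu_{T-1}$ were uniform among all matrices. For each of the $b$ rows, the requirement that (4) hold on every $E_t$ is an affine system of $\sum_te_t$ equations. Combine these equations by applying the $t$-th one to $v_t\in E_t$ and summing over $t$. For $2\le t<T$, the coefficient of the unknown row of $\mu_t$ is then $M_tv_t+v_{t-1}+v_{t+1}$.

So the linear dependencies of the system form the space $\mathcal K$, and its rank is at least $\sum_te_t-J$. All $b$ systems hold with probability at most $q^{-b(\sum_te_t-J)}$. Multiplying this by (7) gives exactly (6), because $|V'|=q^{W-b}$.

Uniform matrices $\mu_2,\dots,\mu_{T-1}$ all have rank $b$ with probability at least $1-Tq^{b-W}$. Therefore every regular view has ideal probability at least $1-Tq^{b-W}$ times its actual probability. Together with Step 1, this proves the lemma. ∎

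### D.3. Construction of the Networks

The *wires* of a circuit are the blocks $y_t[i]$ and the partial sums
$$
z_{t,i,l}=y_{t-1}[i]+\sum_{l'\le l}M_t[i,l']\,y_t[l']\qquad(1\le t\le T,\ 1\le i\le m,\ 0\le l\le m).
$$
Here $M_t[i,l']$ is an $r\times r$ block of $M_t$, and we call $t$ the *round*. We identify $z_{t,i,0}$ with $y_{t-1}[i]$ and $z_{t,i,m}$ with $y_{t+1}[i]$. The wire $y_t[i]$ has colour $1$ for odd $t$ and colour $2$ for even $t$. The wire $z_{t,i,l}$ has the colour of $y_{t-1}[i]$.

An instance of *type* $(a,a')\in\{0,1\}^2$ is drawn by doing the following independently for each *class* $u\in[\kappa]^d$.

1. Draw $V\sim\pi_a$. If $a'\ne a$, draw $V'\sim\pi_{a'}$ independently. Otherwise set $V'=V$.
2. If either excess is at least $m$, reset $V=V'=\mathbb F^W$. This has probability $O(q^{-m/2})$.
3. Draw a backward circuit for type $(0,1)$, and a forward circuit for the other types. The required inequality between the codimensions holds, and $b\le2m$.
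4. Draw an independent uniform *offset* in $\mathbb F^r$ for each wire.

To sample from the resulting law $P$, draw a uniform class $U=(U_1,\dots,U_d)$ and one trajectory of its circuit. The nodes are $U_1,\dots,U_d$ and one node for each wire. The node for a wire of colour $h$ holds the pair
$$
(U_h,\ \text{wire value}+\text{offset}).
$$
It takes at most $\kappa q^r\le k$ values. The number $n_0$ of nodes depends only on $d$ and $\gamma$. Any further nodes are constant.

**Lemma D.3.** Every instance is Markov to a member of $\mathcal G^{\rm all}$.

*Proof.* In a forward instance, the blocks of $y_0$ and $y_1$ are independent given $U$. Give each of them the parents $U_1,\dots,U_d$. For $l\ge1$, give $z_{t,i,l}$ the $d$ parents
$$
z_{t,i,l-1},\quad y_t[l],\quad U_3,\dots,U_d.
$$
The first two have different colours, so the parents reveal $U$. They therefore determine the child.

In a backward instance, start from the blocks of $y_T$ and $y_{T+1}$. Give $z_{t,i,l-1}$ the parents $z_{t,i,l}$, $y_t[l]$ and $U_3,\dots,U_d$. ∎

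**Proposition D.4.** If $N\le k^{d-\gamma}$, the laws of $N$ samples from random instances of types $(1,0)$ and $(0,1)$ are within total variation $o(1)$.

*Proof.* We have $\kappa^d=\Omega(k^{d-\gamma/2})$. So some class occurs more than $j$ times with probability at most $N(N/\kappa^d)^j=O(k^{d-j\gamma/2})=o(1)$. Condition on the classes of the samples, and suppose that this does not happen.

Distinct classes are independent. Within a class, all wire values are a function of the view with $J=j$ and the partition into the $m$ blocks. This function is the same for both directions. Since $3jm+2m-W=-m$, Lemma D.2 lets us replace the view by the ideal view at a cost of $O(q^{-m})$ in total variation. Ignoring the reset costs a further $O(q^{-m/2})$.

The ideal view depends on the type only through the independent matrices $Y_0$ and $Y_{T+1}$. By Lemma D.1(i), their laws are the same for both types. Summing over the observed classes gives $O(Nq^{-m/2})$. This is $o(1)$ because $q\ge k^{\theta/r}/2$ and $m>2rd/\theta$. ∎

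### D.4. No Graph Fits Both Directions

It remains to rule out a graph that is good for both types. We do this by comparison with the auxiliary types $(0,0)$ and $(1,1)$. Below, $o_p(1)$ denotes convergence to zero in probability over the instance.

**Lemma D.5.** For every set $S$ of at most $d+1$ nodes, there are deterministic numbers $f_S(0),f_S(1),g_S(0),g_S(1)$ such that an instance of type $(a,a')$ satisfies
$$
H(X_S)=f_S(a)+g_S(a')+o_p(1).
$$

*Proof.* *Case 1: the nodes of $S$ do not carry all $d$ components of $U$.* Given the components that they do carry, the law of their wire values plus offsets is an average of at least $\kappa$ independent random laws. Because of the offsets, each of these has uniform mean. The expected $\chi^2$-divergence of the average from the uniform law is therefore at most $q^{r(d+1)}/\kappa=o(1)$. Since $\mathrm{KL}\le\chi^2$, the entropy $H(X_S)$ is within $o_p(1)$ of a number that does not depend on the type.

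*Case 2: the nodes of $S$ carry all of $U$.* Given $U=u$, the wire values in $S$ are uniform on a subspace of some dimension $\rho(u)\le(d+1)r$. Chebyshev's inequality over the independent classes gives
$$
H(X_S)=d\ln\kappa+\kappa^{-d}\sum_u\rho(u)\ln q=d\ln\kappa+\mathbb E\rho\cdot\ln q+o_p(1).
$$
It suffices to show that, up to $O(1/q)$, the mean $\mathbb E\rho$ is a function of $a$ plus a function of $a'$.

Take $J_0$ trajectories of one circuit, and let the columns of a matrix $\Xi$ list their wire values in $S$. Then $\mathrm{rank}\,\Xi=\rho$ except with probability at most $q^{\rho-J_0}\le1/q$.

Cut the coordinates after block $l$ for each wire $z_{t,i,l}$ in $S$. This gives a partition into at most $d+2$ intervals, and $\Xi$ is a function of the corresponding view. By the choice of $m$, we have $3J_0(d+2)+2m-W\le-m$. By Lemma D.2, we may therefore compute $\mathbb E\,\mathrm{rank}\,\Xi$ under the ideal view, ignoring the reset, with error $O(1/q)$.

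Assign each wire of $S$ to one round in which it occurs. Among the $d+2$ pairs of rounds $(1,2),\dots,(T-1,T)$, some pair $(s,s+1)$ receives no wire. Split the rows of $\Xi$ into $\Xi_L$, from the rounds before $s$, and $\Xi_R$, from the rounds after $s+1$.

In the ideal view, $\Xi_L$ is generated from $Y_0,\dots,Y_s$, and $\Xi_R$ from $Y_{s+1},\dots,Y_{T+1}$, each with its own additional randomness. Given $(V,V')$, the two matrices are thus independent. The law of $\Xi_L$ depends only on $V$, and that of $\Xi_R$ only on $V'$.

The law of $\Xi_R$ is invariant under right multiplication by invertible matrices, so its row space is uniform given its dimension. The two ranks sum to at most $J_0-1$. Hence the row spaces intersect nontrivially with probability at most $1/q$. We conclude that
$$
\mathbb E\rho=\mathbb E\,\mathrm{rank}\,\Xi_L+\mathbb E\,\mathrm{rank}\,\Xi_R+O(1/q).
$$
The marginal laws of $V$ and $V'$ are $\pi_a$ and $\pi_{a'}$, so this has the required form. ∎

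**Proposition D.6.** For every $G\in\mathcal G^{\rm all}$ there are deterministic numbers $\ell_G(a,a')$ such that $\mathrm L_P(G)=\ell_G(a,a')+o_p(1)$ under type $(a,a')$, and
$$
\ell_G(1,0)+\ell_G(0,1)\ge m\ln q-o(1).
$$

*Proof.* The score is a signed sum of entropies of sets of at most $d+1$ nodes. By Lemma D.5, it equals $f_G(a)+g_G(a')+o_p(1)$ for deterministic $f_G,g_G$.

A trajectory is uniform on a space of dimension $2W-\max(\mathrm{codim}\,V,\mathrm{codim}\,V')$. Lemma D.1(ii) and Markov's inequality therefore give
$$
H(P)=d\ln\kappa+\big(2W-m\max(a,a')\big)\ln q+o_p(1).
$$
Let $\ell_G(a,a')$ be the deterministic part of the score minus that of $H(P)$. Then
$$
\ell_G(1,0)+\ell_G(0,1)=\ell_G(0,0)+\ell_G(1,1)+m\ln q.
$$
The loss is always nonnegative, so $\ell_G(0,0)$ and $\ell_G(1,1)$ are both at least $-o(1)$. ∎

**Proof of Theorem 4.4.** The number of graphs does not depend on $k$, so Proposition D.6 holds uniformly over $G$. We have $m\ln q\ge2d\ln k-O(1)$ and $d\ge2$. For large $k$, the deterministic sets
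$$
\{G:\ell_G(1,0)\le\ln k+1\}\qquad\text{and}\qquad\{G:\ell_G(0,1)\le\ln k+1\}
$$
are therefore disjoint.

Suppose a learner achieves loss $\ln k$ with probability $2/3$ from $N\le k^{d-\gamma}$ samples. By Lemma D.3 and Proposition D.6, its output lies in the first set with probability at least $2/3-o(1)$ under type $(1,0)$. The same holds for the second set under type $(0,1)$. The two sample laws then differ by at least $1/3-o(1)$ in total variation, contradicting Proposition D.4. ∎

## E. Classic Results

**(E1) Closeness testing** (Chan et al., 2014, with majority voting). Given $O(D^{2/3}\tau^{-2}\ln(2/\delta))$ samples from each of two laws on $D$ points, one can distinguish equality from total variation at least $\tau$, with error probability at most $\delta$.

**(E2) Chernoff bounds.** If $\xi$ is binomial with mean $\mu$, then $\Pr(\xi\le\mu/2)\le e^{-\mu/8}$, and $\Pr(\xi\ge t)\le2^{-t}$ for $t\ge6\mu$.

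**(E3) Continuity of entropy.** If two laws on $D$ points are within total variation $t\le1/2$, their entropies differ by at most $t\ln D+h(t)$, where $h$ is the binary entropy.

**(E4) Poisson Poincaré inequality.** If $\xi\sim\mathrm{Poisson}(t)$, then $\mathrm{Var}f(\xi)\le t\,\mathbb E\big[(f(\xi+1)-f(\xi))^2\big]$.

**(E5) Hellinger distance.** The quantity $\sum(\sqrt p-\sqrt q)^2$ is subadditive over product laws. It is at least $\mathrm{TV}(p,q)^2$ and at most $\sum(p-q)^2/(p+q)$.
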